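# Computational Limits of Exact Policy Recovery in Offline RL beyond the Action Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider exact policy recovery in tabular offline reinforcement learning (RL) when rewards have only a bounded $(1+\gamma)$-th moment and an $\epsilon$-fraction of the data is corrupted. Chen, Zhang, Xie and Zhu proved that recovery is possible below a corruption level set by the action gap. A given MDP of horizon $H$ may tolerate about $H^{1+1/\gamma}$ times more. We ask how much of this slack is accessible in polynomial time. (i) Value iteration reaches the true tolerance of an MDP up to a constant, but no efficient test can say what that tolerance is. The action gap determines the tolerable reward bias within a factor $H$, a simple correction achieves $H/2$, and every smaller factor is NP-hard. (ii) Telling the learner the action gap can raise the tolerable corruption by a factor $\Theta(H^{1+1/\gamma})$, and never by more. On some MDPs where it does, no polynomial-time learner gains more than a constant factor unless NP = RP.

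## 1 Introduction

Offline RL learns from logged data, which may be heavy-tailed or tampered with. Corruption biases every reward estimate, and more data does not remove the bias (Zhang et al. 2022). However, a small bias need not change which policy looks best.

Chen et al. (2024) made this precise. Given enough data, pessimistic value iteration with trimmed means returns a policy of exactly optimal value whenever
$$H\sigma\epsilon^{\frac{\gamma}{1+\gamma}}+\epsilon H^2\lesssim\Delta,$$
where $\sigma$ bounds the reward noise and $\Delta$ is the action gap. They leave a necessary and sufficient condition open.

This condition charges the bias at every step. That is right when two actions lead to disjoint futures, and wasteful when the futures merge and the biases cancel. One would therefore expect a much sharper condition that looks at the transitions. One might also hope to gain by handing $\Delta$ to the learner, since their algorithm never uses it.

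In this paper, we ask *how much can be gained over the action-gap condition in polynomial time*. Our results assume full data coverage and a regularity condition stated in Section 3. Our contributions are the following.

1. We define the breakdown point of an MDP, which governs exact recovery up to a constant factor. It lies between the orders $(\Delta/H\sigma)^{1+1/\gamma}$ and $(\Delta/\sigma)^{1+1/\gamma}$.

2. We determine how well it can be computed. For the tolerable reward bias, the optimal polynomial-time approximation ratio is *exactly* $H/2$ unless P = NP. The action gap is thus within a factor 2 of the best efficiently checkable condition. For the corruption level, every ratio below $(H/2)^{1+1/\gamma}$ is NP-hard.

3. We prove a statistical-computational gap for learners that are told $\Delta$. On a family of MDPs with deterministic transitions, an unbounded learner reaches the upper end of the range above, while efficient learners stop at the lower end.

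## 2 Related Work

**Gaps in offline RL:** Wang, Cui, and Du (2022) study exact recovery from clean data, and Chen et al. (2024) add corruption and heavy tails. Chen and Jiang (2022) use a known gap to discard candidate value functions, and our Algorithm 1 borrows this idea. Kane et al. (2022) derive a statistical-computational gap from Unique-SAT for RL with linear function approximation. Our MDPs are tabular.

**Sensitivity analysis and robust MDPs:** Stability radii of polynomially solvable 0/1 programs are computable in polynomial time (Chakravarti and Wagelmans 1998). For linear programs, testing optimality over a box of objectives is coNP-complete, though easy at a nondegenerate vertex (Hladík 2012). Regret problems in uncertain MDPs are NP-hard (Xu and Mannor 2009; Petrik, Chow, and Ghavamzadeh 2016; Engelen et al. 2026). Closest to us, Song and Marrero (2026) reduce from Max-Cut to show that verifying the near-optimality of a fixed policy under rectangular transition uncertainty is coNP-hard. To our knowledge, these works do not determine how well the tolerable uncertainty can be approximated.

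**Poisoning and certification:** Forcing a *given* target policy by reward poisoning is a convex program (Ma et al. 2019; Aguilar Escamilla et al. 2026). The radius in Section 5 is the cost of forcing *some* suboptimal policy. Wu et al. (2022) show that tight certification is NP-hard for one voting-based defense. Corollary 1 covers every defense.

**Techniques:** Our breakdown point is a two-point quantity in the style of Donoho and Liu (1988). Two-prover games have long been used to prove hardness of quadratic optimization over polytopes (Bellare and Rogaway 1995). The soundness of our reduction is the second-moment argument of the leftover hash lemma (Impagliazzo, Levin, and Luby 1989).

## 3 Preliminary

**MDP formulation:** An MDP $M$ has $S$ states, $A$ actions, horizon $H$, a known initial distribution $p_0$, transitions $P_h(\cdot|s,a)$, and reward laws with means $r_h(s,a)$. A triple $(s,a,h)$ is a *cell*. An *optimal policy* is a deterministic policy that is greedy for $Q^*$ everywhere. Exact recovery asks only for a policy with *optimal value* from $p_0$. We write $\mathrm{span}(x)=\max x-\min x$.

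**Action gap:** A state is *on path* at step $h$ if some optimal policy visits it at that step with positive probability. Let $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. The action gap $\Delta=\Delta^{\mathcal A}_{\min}(M)$ is the smallest positive $\Delta_h(s,a)$ over on-path states, and we assume one exists. A policy that takes optimal actions at all on-path states has optimal value.

**Reward distributions:** Fix rational constants $\gamma\in(0,1]$ and $\sigma\ge1$, and put $\alpha=\gamma/(1+\gamma)\le 1/2$. The *scale* of a reward $X$ is $\|X-\mathbb EX\|_{1+\gamma}$.

- An MDP is *admissible* if its mean rewards lie in $[0,1]$ and its scales are at most $\sigma$. This is the class of Chen et al. (2024).
- It is *regular* if its means lie in $[1/4,3/4]$, its scales are at most $\sigma/2$, and $\Delta\le1/8$. This keeps it away from the boundary of the class.

**Data and corruption:** At each step, $N$ state-action pairs are drawn i.i.d., each with an independent reward and next state. Every pair has probability at least $\mu_0>0$, and our hardness results use the uniform distribution. An adversary sees the dataset and replaces up to an $\epsilon$-fraction of the rewards and of the next states in each cell.

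We call $N$ *large* if it exceeds a fixed polynomial in $S,A,H,1/\mu_0,\log(1/\delta)$ and the inverse of the accuracy involved.

**Estimators:** Let $\hat r$ be the trimmed means and $\hat P$ the empirical transitions. Let $\epsilon<1/32$ and $\xi>0$. By Theorem 3 of Chen et al. (2024) and Hoeffding's inequality, for large $N$, with probability at least $1-\delta$ every cell satisfies
$$|\hat r-r|\le C_\gamma\sigma\epsilon^\alpha+\xi,\qquad \mathrm{TV}(\hat P,P)\le\epsilon+\xi. \tag{1}$$
Here $C_\gamma\ge128$ depends only on $\gamma$.

**Approximation:** An algorithm approximates $f$ within a factor $K$ if its output $\hat f$ satisfies $\hat f\le f\le K\hat f$.

## 4 Breakdown Point of Exact Policy Recovery

Let $\mathrm{dist}(M,M')$ be the largest total variation distance between corresponding reward laws or transition rows. Two MDPs *conflict* if no policy has optimal value in both.

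**Definition 1** (Breakdown point). *Let*
$$\epsilon^*(M)=\tfrac12\inf\{\mathrm{dist}(M,M'):\ M'\text{ is admissible and conflicts with }M\}.$$
*Define $\epsilon^*_{\rm gap}(M)$ in the same way, with $M'$ also required to have the same action gap as $M$.*

**Theorem 1** (Range of the breakdown point). *Every regular $M$ satisfies*
$$\Big(\frac{\Delta}{8H\sigma}\Big)^{1/\alpha}\le2\epsilon^*(M)\le2\epsilon^*_{\rm gap}(M)\le\Big(\frac{4\Delta}{\sigma}\Big)^{1/\alpha}.$$

The first inequality is essentially the condition of Chen et al. (2024). Together, the inequalities show that the action gap approximates both breakdown points within $(32H)^{1/\alpha}$. The next theorem shows that $\epsilon^*$ is the right target.

**Theorem 2** (Recovery condition). *Let $M$ be regular and $\epsilon^*=\epsilon^*(M)$.*

*(a) If $\epsilon>\epsilon^*$, there is an admissible $M'$ such that, for large $N$, every learner fails with probability at least $1/2-\delta$ on $M$ or on $M'$. If $\epsilon>\epsilon^*_{\rm gap}(M)$, this also holds for learners told $\Delta$.*

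*(b) Suppose $\|\hat r-r\|_\infty<\sigma(\epsilon^*)^\alpha/4$ and each row of $\hat P$ is within total variation $\epsilon^*$ of $P$. Then every optimal policy of $(\hat P,\hat r)$ has optimal value in $M$. By (1), value iteration therefore achieves exact recovery whenever $\epsilon<(4C_\gamma)^{-1/\alpha}\epsilon^*$.*

Both theorems rest on three elementary lemmas, which we also use later. All five proofs are in Appendix A.

**Lemma 1** (Moving a mean). *Let a reward law have scale $\sigma_0\le\sigma$, and let $t\in(0,1)$. Consider the laws of scale at most $\sigma$ within total variation $t$ of it. None shifts the mean by more than $(\sigma+\sigma_0)t^\alpha/(1-t)$. Every shift of size at most $(\sigma-\sigma_0)t^\alpha/(1+t^\alpha)$ is attained.*

**Lemma 2** (Breaking ties). *Suppose an optimal policy of $(\hat P,\hat r)$ has suboptimal value in $M$. Then some $(P',r')$ conflicts with $M$, where $r'$ is arbitrarily close to $\hat r$ and $P'$ is a convex combination of $\hat P$ and $P$.*

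**Lemma 3** (Imitation). *If $\mathrm{dist}(M,M')<\epsilon$ and $N$ is large, an adversary can turn data from $M$ into a dataset whose law is within total variation $\delta$ of clean data from $M'$.*

## 5 Approximating the Breakdown Point

We first measure the tolerance of an MDP in units of reward bias.

**Definition 2** (Reward radius). *Let $\rho(M)=\inf\{\|r'-r\|_\infty:(P,r')\text{ conflicts with }M\}$, where $r'$ ranges over all real tables.*

By Lemma 2, this is the cost of making an exact planner return a suboptimal policy. The following proposition, proved in Appendix A, converts it into a corruption level.

**Proposition 1.** *If $M$ is regular and has deterministic rewards, then*
$$\frac1{1+4\Delta}\le\frac{\rho(M)}{\sigma\,(2\epsilon^*(M))^\alpha}\le\frac1{1-4\Delta}+4H\Delta.$$

### 5.1 Warm-up: an $H/2$-approximation

For $h<H$, let $q_h(s,a)$ be the total variation distance from $P_h(\cdot|s,a)$ to the convex hull of the rows of the optimal actions at $(s,h)$. This is the value of a linear program. Put $q_H=0$ and
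$$\tilde\rho=\min\Big\{\frac{\Delta_h(s,a)}{2+2q_h(s,a)}:\ s\text{ on path at step }h,\ \Delta_h(s,a)>0\Big\}.$$

**Theorem 3** (Corrected action gap). *For every MDP with $H\ge2$, we have $\frac2H\tilde\rho\le\rho\le\tilde\rho$. In particular, $\frac{\Delta}{2H}\le\rho\le\frac\Delta2$.*

*Proof.* Let $Q',V'$ be the optimal values for perturbed rewards $r'$, and let $E_h=V'_h-V^*_h$. At a fixed $(s,h)$, write $P_a$ for the row of action $a$ and $q=q_h(s,a)$.

*Lower bound.* If $\|r'-r\|_\infty\le b$, then $\|E_{h+1}\|_\infty\le b(H-1)$. Let $a$ be suboptimal at an on-path state, and let $\lambda$ be the mixture of optimal actions attaining $q$. Then
$$Q'_h(s,a)-\sum_{a^*}\lambda(a^*)Q'_h(s,a^*)\le-\Delta_h(s,a)+2b+2qb(H-1).$$
Since $(1-q)(H-2)\ge0$, we have $2+2q(H-1)\le\frac H2(2+2q)$. So the right side is negative when $b<2\tilde\rho/H$. No suboptimal action is then greedy at an on-path state, and there is no conflict.

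*Upper bound.* Let $(s,a,h)$ attain $b=\tilde\rho$, and let $\pi$ be an optimal policy visiting $s$ at step $h$. By the minimax theorem, some $x\in[-1,1]^S$ has $\min_{a^*}(P_a-P_{a^*})^\top x=2q$, where $a^*$ ranges over the optimal actions. If $h=H$, take $x=0$. Perturb the rewards as follows.

- At step $h+1$, add $b\,x(y)$ to every action of each state $y$.
- At step $h$, add $b$ to $(s,a)$ and subtract $b$ from every other cell.
- At earlier steps, add $b$ to the actions of $\pi$ and subtract $b$ from the others.

Since $\Delta_h(s,a)=2b+2bq$, we get $Q'_h(s,a)=\max_{a^*}Q'_h(s,a^*)$. So some action that is suboptimal in $M$ is now greedy at $s$.

Every other cell at step $h$ has $Q'-Q^*\in[-2b,0]$, and hence $\mathrm{span}(E_h)\le2b$. For $k<h$, if $\mathrm{span}(E_{k+1})\le2b$, then $\pi$ stays greedy at step $k$, and $E_k=b+P_k^\pi E_{k+1}$ again has span at most $2b$. Thus some optimal policy of $(P,r')$ reaches $s$ and errs there. Lemma 2 gives $\rho\le b$.

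The last claim follows from $\Delta/4\le\tilde\rho\le\Delta/2$. ∎

### 5.2 Main results: the factor $H/2$ is optimal

The quantity $\tilde\rho$ compares the futures of two actions for only one step. Nevertheless, no polynomial-time algorithm has a better guarantee unless P = NP.

**Theorem 4** (Hardness of approximation). *Fix $\eta>0$.*

*(a) For every fixed $H\ge3$, it is NP-hard to approximate $\rho$ within $H/2-\eta$, or $\epsilon^*$ within $(H/2)^{1+1/\gamma}-\eta$. This holds for regular MDPs with deterministic rewards and a unique optimal action at every on-path state.*

*(b) If $H$ is part of the input, it is NP-hard to approximate $\rho$ within $H^{1-\eta}$, or $\epsilon^*$ within $H^{1+1/\gamma-\eta}$. This holds for regular MDPs with $SA\le H^\eta$.*

*(c) Suppose instead that $\sigma=0$, so that only transition corruption matters. For $H=4$ and every fixed rational $\Delta\in(0,1/36)$, it is NP-hard to distinguish $\epsilon^*\le\Delta$ from $\epsilon^*\ge\sqrt\Delta/6$. Every constant approximation factor is therefore NP-hard.*

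Part (a) matches Theorem 3 exactly, and matches the power of $H$ in Theorem 1. Part (b) shows that hardness does not need a state space much larger than the horizon.

The theorem also separates recovering an optimal action from knowing that one has done so. Consider MDPs with one initial state, and let $N$ be large.

- A *certifying learner* outputs a first action or abstains. On every admissible MDP and against every adversary, it outputs a suboptimal action with probability at most $1/3$.
- It has *slack* $K$ if it outputs the optimal first action with probability at least $2/3$ on clean data from every regular $M$ for which that action is unique and $\epsilon^*(M)\ge K\epsilon$.

**Corollary 1.** *For every $\epsilon\in(0,1/32)$, some certifying learner has slack $(16C_\gamma)^{1+1/\gamma}$. For every $H\ge3$ and $1\le K<\frac12(H/2)^{1+1/\gamma}$, there is an $\epsilon$ for which no polynomial-time certifying learner has slack $K$, unless NP = RP.*

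We prove the corollary in Appendix A and the theorem here.

**Proof of Theorem 4.** All three parts use one construction. Take finite sets $U$ and $Y$, a distribution $w$ on $U$, and an extra state $o$. For each $u\in U\cup\{o\}$, take a finite menu $\mathcal N_u$ of distributions on $Y$. The *two-branch MDP* starts at $o$ and evolves as follows.

- At step 1, action 1 pays $1/2+\Delta$ and leads to $o$. Every other action leads to $u\sim w$.
- At step 2, the action at $u$ selects a distribution in $\mathcal N_u$, from which the next state is drawn. States outside $U$ behave like $o$.
- From step 3 on, the state stays fixed.

All other rewards equal $1/2$, and $\Delta\le1/8$. Actions are duplicated where needed so that every state has the same number $A\ge2$ of them. This MDP is regular and has action gap $\Delta$.

**Lemma 4.** *For $H\ge3$, the two-branch MDP has $\rho=\Delta/(4+2\theta(H-2))$, where*
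$$\theta=\max_{x\in[0,1]^Y}\Big[\mathbb E_{u\sim w}\max_{\nu\in\mathcal N_u}\nu^\top x-\max_{\nu\in\mathcal N_o}\nu^\top x\Big]\in[0,1].$$

*Proof.* A policy has optimal value exactly when it begins with action 1. So a perturbation conflicts exactly when another first action becomes strictly better.

Under a perturbation of size $b$, the vector $V'_3$ on $Y$ is a constant plus $2b(H-2)x$ for some $x\in[0,1]^Y$, and every such $x$ can be produced. The rewards of the first two steps add at most $4b$ to the difference between the branches. This is attained by raising one branch and lowering the other. The largest advantage over action 1 is therefore $-\Delta+4b+2b(H-2)\theta$. ∎

*Part (a).* A Label Cover instance is a bipartite graph $(U,W,\mathcal E)$ without isolated vertices, with a map $\phi_e:\Sigma\to\Sigma$ on each edge. Labelings $\ell:U\to\Sigma$ and $\ell':W\to\Sigma$ satisfy $e=(u,v)$ if $\phi_e(\ell(u))=\ell'(v)$.

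For every integer $m$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish the following two cases (Arora et al. 1998; Raz 1998). In the YES case, some labeling satisfies all edges. In the NO case, every labeling satisfies at most an $m^{-3}$ fraction.

Let $G$ be the set of all functions $\Sigma\to[m]$, which has constant size, and let $Y=W\times G\times[m]$. Draw a uniform edge $e=(u,v)$, a uniform $g\in G$ and a uniform $j\in[m]$, independently. Define the MDP as follows.

- The distribution $w$ is the law of $u$.
- The menu $\mathcal N_o$ contains only the law $\nu_0$ of $(v,g,j)$.
- For each $a\in\Sigma$, the menu $\mathcal N_u$ contains the law of $(v,g,g(\phi_e(a)))$ given $u$.

Choosing one entry from each menu $\mathcal N_u$ amounts to choosing a labeling $\ell$. Let $\nu_\ell$ be the law of $(v,g,g(\phi_e(\ell(u))))$. Exchanging the two maxima gives
$$\theta=\max_\ell\mathrm{TV}(\nu_\ell,\nu_0).$$

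In the YES case, a satisfying labeling puts all of $\nu_\ell$ on the points $(v,g,g(\ell'(v)))$. These have $\nu_0$-mass $1/m$, so $\theta\ge1-1/m$.

In the NO case, fix any $\ell$, and let $p_v$ be the law of $\phi_e(\ell(u))$ given $v$. Labeling each $v$ by a mode of $p_v$ shows that $\mathbb E_v\|p_v\|_\infty\le m^{-3}$. Given $(v,g)$, the last coordinate under $\nu_\ell$ equals $j$ with probability
$$Z_j=\sum_{c\in\Sigma}p_v(c)\,\mathbb 1\{g(c)=j\}.$$
Over the choice of $g$, this has mean $1/m$ and variance at most $\|p_v\|_\infty/m$. By Jensen's inequality,
$$\mathrm{TV}(\nu_\ell,\nu_0)=\tfrac12\,\mathbb E_{v,g}\sum_j\big|Z_j-\tfrac1m\big|\le\tfrac12\,\mathbb E_v\sqrt{m\|p_v\|_\infty}\le\tfrac1m.$$
Hence $\theta\le1/m$.

By Lemma 4, the radii in the two cases are separated by the factor
$$\frac{4+2(H-2)(1-1/m)}{4+2(H-2)/m},$$
which tends to $H/2$ as $m\to\infty$. Taking $\Delta$ to be a small constant, Proposition 1 gives the claim for $\epsilon^*$.

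Ties at on-path states come only from duplicated actions at steps $2,\dots,H$. Lower the rewards of these duplicates to $1/4$. They are then never greedy under perturbations smaller than $1/8$. Since $\rho\le\Delta/4<1/8$, the radius is unchanged.

*Part (b).* Given a graph with $n$ vertices and $k$ edges and a number $c\in\{0,1/k,\dots,1\}$, it is NP-hard to decide whether some cut contains more than a $c$ fraction of the edges (Garey, Johnson, and Stockmeyer 1976).

Let $Y$ be the vertices and $U$ the edges, with $w$ uniform. Let $\upsilon$ be uniform on $Y$, and let $\mathbf e_y$ be the point mass at $y$. Put
$$\mathcal N_{\{y,y'\}}=\big\{\upsilon\pm\tfrac1n(\mathbf e_y-\mathbf e_{y'})\big\},\qquad \mathcal N_o=\big\{\upsilon+\tfrac cn(\mathbf e_y-\mathbf e_{y'}):y,y'\in Y\big\}.$$
The bracket in Lemma 4 equals $\frac1n\big(\mathbb E_{\{y,y'\}}|x_y-x_{y'}|-c\,\mathrm{span}(x)\big)$. The expectation is the integral, over $z\in[\min x,\max x]$, of the fraction of edges cut by $\{y:x_y>z\}$.

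So $\theta=0$ if no cut exceeds $c$. Otherwise, the indicator of a larger cut gives $\theta\ge1/(nk)$. The radii in the two cases differ by a factor at least $H/(2nk)$. Take $H$ to be a sufficiently large polynomial in $nk$, and take $\Delta=1/(8H)$. Proposition 1 then loses only a constant factor.

*Part (c).* Use the menus of part (a), without lowering duplicates, and take $m\ge\Delta^{-1/2}$. Add two states $+$ and $-$ that pay $3/4$ and $1/4$ at step 4. At step 3, every state now moves to $+$ or $-$ with equal probability. Since $\sigma=0$, an admissible MDP at distance $t<1$ has the same rewards.

In the YES case $\theta\ge1/2$. Let $x$ attain $\theta$, and set $P'_3(+|y,\cdot)=1/2+t(2x_y-1)$. The advantage over action 1 becomes $-\Delta+\theta t$, which is positive for $t>2\Delta$. So $\epsilon^*\le\Delta$.

In the NO case $\theta\le\sqrt\Delta$. Every MDP within distance $t$ has $\mathrm{span}(V'_2)\le\mathrm{span}(V'_3)\le t$. The transition errors at steps 1 and 2 therefore change each branch by at most $2t^2$. The advantage over action 1 is at most $-\Delta+\theta t+4t^2$, which is negative for $t\le\sqrt\Delta/3$. So $\epsilon^*\ge\sqrt\Delta/6$. ∎

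## 6 Comparison between Learners with and without the Action Gap

By Theorem 2, computation is no obstacle to recovery for a learner that is not told $\Delta$. We now show that this changes once $\Delta$ is revealed.

The gap is informative because the learner can compare some pairs of actions much more accurately than others. Suppose two actions at an initial state lead to the same next state, and their rewards differ by $\Delta/2$. All later bias cancels in this comparison. The learner can conclude that neither action is optimal, since otherwise the action gap would be at most $\Delta/2$. Algorithm 1 enforces all such constraints at the initial states simultaneously.

> **Algorithm 1: Gap-constrained value fitting**
>
> **Input:** dataset, corruption level $\epsilon$, accuracy $\xi$, action gap $\Delta$.
>
> 1. Compute $\hat r$ and $\hat P$, and set $b=C_\gamma\sigma\epsilon^\alpha+\xi+H(\epsilon+\xi)$.
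> 2. Find a table $Q$ with entries in $[0,H]$ that satisfies the following, where $V_h=\max_aQ_h$ and $V_{H+1}=0$:
>    - $|Q_h-\hat r_h-\hat P_hV_{h+1}|\le b$ in every cell;
>    - $V_1(s)-Q_1(s,a)\notin(0,\Delta)$ for all $s\in\mathrm{supp}(p_0)$ and all $a$.
>
> **Return:** a greedy policy of $Q$.

The search can be done by enumerating the maximizing actions and solving a linear program for each choice. On the event (1), $Q^*$ is feasible, and every feasible table satisfies
$$|Q_h-r_h-P_hV_{h+1}|\le2b. \tag{2}$$
So the algorithm succeeds on every admissible MDP with $4Hb<\Delta$, which is the action-gap condition. On some MDPs it does far better.

**Theorem 5** (Statistical-computational gap). *Fix $H\ge2$ and a rational $\Delta\in(0,1/(8H)]$. Let*
$$\epsilon_-=\Big(\frac{16\Delta}{H\sigma}\Big)^{1+1/\gamma},\qquad\epsilon_+=\Big(\frac{\Delta}{100\,C_\gamma\sigma}\Big)^{1+1/\gamma}.$$
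*There is a family of regular MDPs with five actions, deterministic transitions and action gap $\Delta$ such that the following hold.*

*(a) For $\epsilon\le\epsilon_+$ and large $N$, Algorithm 1 with $\xi=\Delta/(100(H+1))$ achieves exact recovery on every member with probability at least $1-\delta$.*

*(b) Fix any rational $\epsilon>\epsilon_-$. Unless NP = RP, no polynomial-time learner achieves exact recovery on every member with probability $2/3$ for all large $N$. This holds even if it is told $\Delta$ and the transitions.*

*(c) Every member has $\epsilon^*\le\epsilon_-$ and $\epsilon^*_{\rm gap}\ge\epsilon_+$.*

The ratio $\epsilon_+/\epsilon_-$ is $\Theta(H^{1+1/\gamma})$. By Theorems 1 and 2, no larger order is possible for regular MDPs.

*Proof.* Let $\varphi$ be a 3-CNF formula with exactly one satisfying assignment. Add the clause $v\vee\bar v$ for each variable $v$.

*Construction.* There is a state for each literal and a reference state $\bot$. From step 2 on, the state stays fixed and the action is irrelevant. True literals pay $1/2+(\beta/t)B$ per step, where $t=\epsilon_-$, $B\sim\mathrm{Bernoulli}(t)$ and $\beta=2\Delta/(H-1)$. All other states pay $1/2$. A true literal is therefore worth $2\Delta$ more than any other state. Its scale is at most $2\beta t^{-\alpha}\le\sigma/2$.

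The initial distribution is uniform on the test states below. The option $(y,c)$ is an action that pays $1/2+c\Delta$ and moves to $y$. The first option is repeated to reach five actions.

| Test state | Options |
|---|---|
| Cap test for literal $\ell$ | $(\bot,3),\ (\ell,0),\ (\ell,-\frac12)$ |
| Variable test for $v$ | $(v,0),\ (\bar v,\frac12)$ |
| Clause test | $(\ell,0)$ for each literal $\ell$ of the clause, $(\bot,1),\ (\bot,\frac12)$ |

At step 1, all other states stay fixed and pay $1/2$. The optimal options are $(\bot,3)$ at cap tests and the true literals at the other tests. The MDP is regular and its action gap is exactly $\Delta$.

*Part (a).* Since $\epsilon_+\le\Delta^2/10^4$ and $H\Delta\le1/8$, we have $b\le\Delta/40$. Work on the event (1) and let $Q$ be feasible. Put $x_y=(V_2(y)-V_2(\bot))/\Delta$, and call $(Q_1(s,a)-\frac12-V_2(\bot))/\Delta$ the *score* of an action.

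By (2), the score of $(y,c)$ is within $0.05$ of $x_y+c$. By the gap constraint, each score at a test is either maximal or at least 1 below the maximum. Options $(y,c)$ and $(y,c-\frac12)$ at the same test have scores that differ by between $0.4$ and $0.6$, so neither is maximal.

At a cap test, the maximum is therefore attained only by $(\bot,3)$. The score of $(\ell,0)$ is at most $2.05$, so $x_\ell\le2.1$ for every literal.

At a clause test, the maximum is attained only by literals, and it is at least $1.95$. Let $L$ be the set of literals attaining the maximum at some clause test. Then $x_\ell\in[1.9,2.1]$ for all $\ell\in L$.

If $L$ contained both $v$ and $\bar v$, the score of $(\bar v,\frac12)$ at their variable test would exceed the other scores by between $0.2$ and $0.8$. This is forbidden. So $L$ is consistent and meets every clause, including each $v\vee\bar v$. By uniqueness, $L$ is the set of true literals.

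It remains to check the variable tests. A false literal $\ell$ is not maximal at the test of the clause $\ell\vee\bar\ell$, where the maximum is at most $2.15$. Hence $x_\ell\le1.2$. At the variable test, the false literal scores at most $1.75$ and the true one at least $1.85$. Every greedy action is thus optimal.

*Part (b).* Let $M_0$ be the same MDP with all rewards after step 1 set to $1/2$. It can be built from $\varphi$ without knowing the assignment, and it lies at distance $\epsilon_-<\epsilon$. By Lemma 3, the adversary can imitate it.

A successful learner, run on data simulated from $M_0$, would therefore select a true literal in every clause with probability at least $1/2$. This finds the satisfying assignment of every uniquely satisfiable 3-CNF in randomized polynomial time, which implies NP = RP (Valiant and Vazirani 1986).

*Part (c).* Exchanging the reward laws of $v$ and $\bar v$ gives a conflicting MDP at distance $\epsilon_-$, so $\epsilon^*\le\epsilon_-$.

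Now let $M'$ be admissible, with action gap $\Delta$, at distance at most $2\epsilon_+$. Its optimal $Q$-function satisfies the gap constraint. By Lemma 1, the left side of (2) for this function is at most $3\sigma(2\epsilon_+)^\alpha+2\epsilon_+H\le\Delta/20$. Part (a) used only these two facts, so $M'$ does not conflict. ∎

## 7 Conclusion

The action-gap condition can be loose by a factor of order $H^{1+1/\gamma}$ in the corruption level. We showed that this loss is computational in two senses. Any efficiently checkable condition suffers it on some MDPs, and so does any efficient learner that tries to exploit a known gap.

Our hardness results are worst-case, and only the ratio $H/2$ has a sharp constant. Theorem 4(b) uses ties among optimal actions. We do not know whether an approximation ratio polynomial in $S$ and independent of $H$ is achievable when the optimal policy is unique.

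## Appendix A: Deferred Proofs

**Proof of Lemma 1.** Let $X,X'$ have means $\mu,\mu'$, and couple them so that $D=\{X\ne X'\}$ has probability at most $t$. Then
$$(\mu'-\mu)(1-\mathbb P(D))=\mathbb E[(X'-\mu')\mathbb 1_D]-\mathbb E[(X-\mu)\mathbb 1_D].$$
By Hölder's inequality, the right side is at most $(\sigma+\sigma_0)t^\alpha$ in absolute value.

To shift the mean by $z$, take $X'=X+(z/t)B$ with an independent $B\sim\mathrm{Bernoulli}(t)$. Since $\|B-t\|_{1+\gamma}\le t^{1-\alpha}+t$, the scale grows by at most $|z|(1+t^\alpha)/t^\alpha$. ∎

**Proof of Lemma 2.** Let $\pi$ be the policy in question. Obtain $r'$ from $\hat r$ by adding a small bonus to every action of $\pi$. These actions become strictly optimal at every state. They remain so under $P'=(1-\lambda)\hat P+\lambda P$ for small $\lambda>0$.

A policy with optimal value in $(P',r')$ agrees with $\pi$ on all states that $\pi$ reaches under $P'$. These include the states that $\pi$ reaches under $P$. So its value in $M$ equals that of $\pi$, which is suboptimal. ∎

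**Proof of Lemma 3.** Independently for each reward and next state, draw a replacement from the maximal coupling with the corresponding law of $M'$. The result is distributed as clean data from $M'$, and each entry changes with probability at most $\mathrm{dist}(M,M')<\epsilon$. By Hoeffding's inequality and a union bound, for large $N$ all budgets hold with probability at least $1-\delta$. If one fails, the adversary leaves the data unchanged. ∎

**Proof of Theorem 1.** Let $t=(\Delta/(8H\sigma))^{1/\alpha}$, and let $M'$ be admissible and within distance $t$. By Lemma 1, the mean rewards differ by at most $3\sigma t^\alpha=3\Delta/(8H)$. Also $tH\le t^{2\alpha}H\le\Delta/(64H)$. Backward induction shows that the two optimal $Q$-functions differ by less than $\Delta/2$. So an optimal policy of $M'$ takes optimal actions at all on-path states of $M$, and there is no conflict.

The middle inequality holds by definition.

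For the last inequality, let $(s,a,h)$ attain the action gap, and let $\pi$ be an optimal policy visiting $s$ at step $h$. Let $\pi'$ equal $\pi$ except that $\pi'_h(s)=a$. Add $\Delta$ to $r_h(s,a)$, and subtract $\Delta$ from every cell whose action differs from that of $\pi'$.

By backward induction, $V^*$ is unchanged, the actions of $\pi'$ are optimal, and all other actions have gap at least $\Delta$. Equality holds at $(s,\pi_h(s),h)$. The new MDP therefore has action gap $\Delta$ and conflicts with $M$. By Lemma 1, its means are realized by an admissible MDP within distance $(4\Delta/\sigma)^{1/\alpha}$. ∎

**Proof of Theorem 2.** (a) Take a conflicting $M'$ at distance less than $2\epsilon$, with the same action gap in the second case. The cellwise average of $M$ and $M'$ is at distance less than $\epsilon$ from both. By Lemma 3, both adversaries can imitate it. Whatever policy the learner returns on its data, that policy is suboptimal in $M$ or in $M'$.

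(b) If the claim fails, Lemma 2 gives a conflicting $(P',r')$ that obeys the same two bounds. By Theorem 1, $\epsilon^*>0$ and $\sigma(\epsilon^*)^\alpha/4\le\Delta\le1/8$, so $r'$ lies in $[0,1]$. Lemma 1 with $t=\epsilon^*$ realizes $r'$ by an admissible MDP at distance at most $\epsilon^*<2\epsilon^*$. This contradicts Definition 1. ∎

**Proof of Proposition 1.** Let $\tau=2\epsilon^*(M)$. We show that
$$\frac{\sigma\tau^\alpha}{1+\tau^\alpha}\le\rho\le\frac{\sigma\tau^\alpha}{1-\tau}+\tau H.$$
The proposition follows, because $\tau\le\tau^{2\alpha}$ and, by Theorem 1, $\tau^\alpha\le4\Delta$.

Suppose the left inequality fails. Since $\rho\le\Delta/2$, nearly minimal conflicting reward tables lie in $[0,1]$. Lemma 1 with $\sigma_0=0$ realizes one of them at distance less than $\tau$, a contradiction.

For the right inequality, let an admissible $M'$ conflict with $M$ at distance $t<1$, and let $Q',V'$ be its optimal values. Put $r''_h=Q'_h-P_hV'_{h+1}$. Lemma 1 gives $\|r''-r\|_\infty\le\sigma t^\alpha/(1-t)+tH$. The table $Q'$ is also the optimal $Q$-function of $(P,r'')$, and its greedy policies are suboptimal in $M$. Lemma 2 gives $\rho\le\|r''-r\|_\infty$. Now let $t\to\tau$. ∎

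**Proof of Corollary 1.** For the first claim, take $\xi=\epsilon$. Output a first action if it is optimal in every $(P',r')$ within the bounds (1) of the estimates, and abstain otherwise. On the event (1), the true MDP is one of these models, so the learner is certifying.

Each such model is within $3C_\gamma\sigma\epsilon^\alpha$ of $M$ in mean rewards and within $4\epsilon$ in transitions. If $\epsilon^*(M)\ge(16C_\gamma)^{1/\alpha}\epsilon$, Theorem 2(b) shows that they all have the optimal first action of $M$.

For the second claim, the proof of Theorem 4(a) gives constants $\epsilon_2>2K\epsilon_1$ for which it is NP-hard to distinguish two-branch MDPs with $\epsilon^*\le\epsilon_1$ from those with $\epsilon^*\ge\epsilon_2$. Choose a rational $\epsilon\in(2\epsilon_1,\epsilon_2/K]$, and run the learner on simulated clean data.

If $\epsilon^*\ge\epsilon_2$, it outputs action 1 with probability at least $2/3$. If $\epsilon^*\le\epsilon_1$, some admissible MDP at distance less than $\epsilon$ makes action 1 suboptimal. By Lemma 3, the learner then outputs action 1 with probability at most $1/3+\delta$. A polynomial-time learner would thus give NP ⊆ BPP, and hence NP = RP. ∎
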